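# SGD Calibrates Deep Residual Networks on Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks trained on a proper loss often output calibrated probabilities, even when they are far from Bayes optimal. Does gradient-based training force this? Does it also force calibration on subgroups? The known distribution-free explanations assume that training finds a global minimum, or a network that no post-processing can improve.

We remove that assumption for wide, deep, normalized GELU residual networks. With weight decay $\lambda$ toward the initialization and depth at least of order $\lambda^{-4}$, every approximate stationary point with bounded objective has constant-degree multicalibration error $O(\sqrt\lambda)$. The bound is independent of the distribution and the dimension, and it is tight. The error against Lipschitz auditor networks of fixed size also tends to zero with $\lambda$. Plain SGD reaches such points in time polynomial in the dimension, for every fixed accuracy.

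The proof rests on a conservation law: at a stationary point, all blocks receive loss gradients of nearly the same norm. We establish it at polynomial depth, although back-propagated gradients may be exponentially large.

# 1 Introduction

A predictor $f$ of a binary label $y$ is *calibrated* if the residual $y-f(x)$ is uncorrelated with functions of $f(x)$. It is *multicalibrated* [10] if the residual is also uncorrelated with a class of auditors that see both $f(x)$ and $x$. There are dedicated algorithms for enforcing both properties. Yet networks trained only to minimize a loss often come close to satisfying them [9, 14].

The Bayes predictor is calibrated, but on a general distribution no efficient algorithm can approach it. An explanation must therefore cover networks that have learned only part of what there is to learn. This leads to our first question:

*does gradient-based training, by itself, produce a calibrated network?*

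A miscalibrated network can be improved by appending a few layers. However, SGD cannot append layers. Its general guarantee is a small gradient in the layers that already exist. This leads to a second question:

*why should a stationary point have nothing to gain from one more layer?*

## 1.1 Does Training Yield Calibration?

Błasiok, Gopalan, Hu and Nakkiran [3] prove that a predictor is smoothly calibrated [12] exactly when Lipschitz post-processing cannot reduce its loss by much. They propose that well-trained deep networks satisfy this condition, but do not prove it for end-to-end gradient training.

Błasiok, Gopalan, Hu, Kalai and Nakkiran [2] prove that the squared-loss minimizer among all networks of size $n$ is multicalibrated against small networks, for all but boundedly many $n$. Their theorem concerns near-global minimizers and leaves optimization aside. Futami and Nitanda [5] bound the smooth calibration error of gradient-trained two-layer networks under a margin assumption, under which the labels can be learned accurately.

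**Our Result.** We train all blocks of a residual network on the cross-entropy loss, with weight decay $\lambda$ toward the initialization. There is no calibration penalty, post-processing or boosting. Every approximate stationary point with objective at most 1 is multicalibrated, and SGD finds such points.

**Our Contributions.**

- We give, to our knowledge, the first distribution-free calibration and multicalibration guarantee for SGD on a deep network (Theorems 2 and 3). It needs neither global optimality nor learnability of the labels, and there are no exceptional network sizes.
- For every smooth loss, we determine how fast an additional block could reduce the loss at a stationary point. The answer is $\lambda$ times the distance from initialization, up to lower-order terms (Theorem 1).
- We show that the resulting rate $\sqrt\lambda$ cannot be improved, even at global minima (Theorem 4).

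**Other Related Works.** Low-degree multicalibration was introduced in [7]. Recent papers relate calibration to curvature [15] and study the short-time effect of a noise warm-up [16].

Conservation of energy along geodesic flows is classical in shape analysis [13]. Owhadi [17] showed that minimizers of regularized kernel residual networks nearly preserve weight norms across layers, and Jacot and Kaiser [11] study a related Hamiltonian. Our conservation law is of this kind. What is new is its uniformity over all distributions and dimensions at polynomial depth, and its use for calibration. We describe what a random layer can represent through Hermite expansions and weighted Taylor coefficients, as in [4, 1].

## 1.2 Why Is a Stationary Point Enough?

At a stationary point, the loss gradient of the last block equals the pull of weight decay on that block. This gives no useful bound if the last few blocks hold most of the weight norm. We exclude that possibility in three steps.

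- Consecutive blocks receive gradients that differ, to first order, by a Lie bracket with the vector field that the blocks compute (Section 6.3).
- At a stationary point, this field is proportional to the gradient itself. The bracket of a field with itself is zero, so the *norm* of the gradient changes only at second order (Section 6.4).
- Bounding the second-order terms pointwise would require depth exponential in $\lambda^{-1/2}$. We instead bound them in a norm on power series, paying only a power of the *logarithm* of the back-propagated gradient (Section 6.2).

The weight norm is therefore spread evenly over the blocks, and the last block holds only its share.

## 1.3 Roadmap

Section 2 fixes notation. Sections 3 and 4 state the results, and Section 5 discusses their limits. Section 6 states the main lemmas. The appendix contains all proofs.

# 2 Notations

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $a=b\pm\epsilon$ for $|a-b|\le\epsilon$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

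**States.** Fix $2\le D<d$. A *state* is a pair $s=(h,\xi)\in\mathbb R^D\times\mathbb R^{d-D}$ of unit vectors, and $\Omega$ is the set of states. Let $\Pi_h=I-hh^\top$. For a vector-valued function $u$, let $\partial u$ be its Jacobian in $h$, and set
$$J[u](s)=\partial u(s)\,\Pi_h+u(s)h^\top .$$
This depends only on the values of $u$ on $\Omega$. Since $J[u](s)h=u(s)$, a bound on $J[u]$ also bounds $u$.

**Kernel.** Let $\sigma(t)=t\Pr[\mathcal N(0,1)\le t]$ be the GELU activation. For independent $w\sim\mathcal N(0,I_d/4)$ and $b\sim\mathcal N(0,1/2)$, define
$$K(s,s')=\mathbb E\big[\sigma(\langle w,s\rangle+b)\,\sigma(\langle w,s'\rangle+b)\big].$$
Lemma A.1 shows that on $\Omega$,
$$K(s,s')=\sum_{n\ge0}c_n\langle s,s'\rangle^n,\qquad \frac{c\,6^{-n}}{n+1}\le c_n\le C\,6^{-n}.\tag{2.1}$$

**Function complexity.** A *series* $U$ is a sequence of matrices $U_n$, where $U_n$ has $d^n$ columns. It represents the function $U(s)=\sum_nU_ns^{\otimes n}$. A *field* is an $\mathbb R^D$-valued series. Define
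$$\|U\|_*=\sum_n6^{n/2}\|U_n\|_F,\qquad \|U\|_K^2=\sum_n\|U_n\|_F^2/c_n ,$$
and let $\langle\cdot,\cdot\rangle_K$ be the inner product of the second norm. On the ball of radius $\sqrt2$, the function $U$ and its first two derivatives are bounded by $C\|U\|_*$. If $U$ has degree at most $n$, then (2.1) and Cauchy–Schwarz give
$$\|U\|_*\le C\sqrt{n+1}\,\|U\|_K,\qquad \|U\|_K\le C\sqrt{n+1}\,\|U\|_* .\tag{2.2}$$

# 3 Result for Stationary Points

**Data.** An example is a pair $(s_0,y)$ drawn from an arbitrary distribution, with $s_0=(h_0,\xi)\in\Omega$. The vector $h_0$ is the input, or its embedding by another network. The vector $\xi$ is an optional context that every block may read, such as a copy of the input or a list of group memberships. Taking $\xi$ constant gives an ordinary residual network.

**Learner network.** For $\ell=1,\dots,L$, let
$$\Phi_\ell(s)=\frac{\sigma(W_\ell s+b_\ell)}{\sqrt m},\qquad v_\ell(s)=\frac{A_\ell\Phi_\ell(s)}{\sqrt L},$$
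$$z_\ell=h_{\ell-1}+v_\ell(s_{\ell-1}),\qquad h_\ell=\frac{z_\ell}{\|z_\ell\|},\qquad s_\ell=(h_\ell,\xi).$$
Here $W_\ell\in\mathbb R^{m\times d}$, $b_\ell\in\mathbb R^m$ and $A_\ell\in\mathbb R^{D\times m}$. If $z_\ell=0$, set $h_\ell=e_1$; this will never occur in our analysis.

The vector $\theta$ collects all these weights. At the initialization $\theta^0$, every $A_\ell$ is zero, and the rows of $(W_\ell,b_\ell)$ are independent copies of $(w,b)$ from Section 2.

**Objective.** For $\lambda\in(0,1/4]$, put $T=\lambda^{-1/2}+\log L$. A loss $\mathcal L(h,y)\ge0$ is *admissible* if it is twice continuously differentiable in $h$ on the unit ball, with gradient and Hessian bounded by $e^{2T}$. The objective is
$$F(\theta)=\mathbb E\,\mathcal L(h_L,y)+\frac\lambda2\|\theta-\theta^0\|^2 .$$

**Post-processing.** Suppose we append a block that computes $t\,u$, for a field $u$. The derivative of the loss at $t=0$ is $\mathbb E\langle\Pi_{h_L}\nabla\mathcal L(h_L,y),u(s_L)\rangle$. We measure the steepest possible improvement by
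$$\mathsf{gap}(\theta)=\sup_{\|u\|_K\le1}\mathbb E\big\langle\Pi_{h_L}\nabla\mathcal L(h_L,y),\,u(s_L)\big\rangle .$$

## 3.1 Main Theorem

**Theorem 1** (stationary points). *There are absolute constants $C_*$ and $L_0$ with the following property. Let*
$$L\ge\max\{\lambda^{-4},L_0\},\qquad \eta=e^{-C_*T},\qquad m\ge d^2\eta^{-10}.$$
*With probability at least $1-1/m$ over $\theta^0$, the following holds simultaneously for all distributions and all admissible losses. If*
$$F(\theta)\le1\quad\text{and}\quad\|\nabla F(\theta)\|\le\eta,\tag{3.1}$$
*then*
$$\mathsf{gap}(\theta)=\big(1\pm O(L^{-1/8})\big)\,\lambda\|\theta-\theta^0\|\pm\frac1L .$$
*In particular, $\mathsf{gap}(\theta)\le2\sqrt\lambda$.*

We call a point satisfying (3.1) *converged*.

## 3.2 Our Interpretations

**Any backbone is allowed.** The theorem holds for all distributions at once. Hence $h_0$ may come from an arbitrary network trained jointly with the blocks. Only stationarity in $\theta$ is used.

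**The network is not linearized.** The inner weights of each block move little. The blocks together, however, may move a state along a path of length of order $\lambda^{-1/2}$, far more than the diameter of the sphere. The final representation can be very different from the initial one.

**The exponential comes from exploding gradients.** The term $\lambda^{-1/2}$ in $T$ is used only to bound the back-propagated gradients $q_\ell$ in Lemma 6.2. For points at which all $\|q_\ell\|\le L$, the same proof works with $T=\log L$. The width and the inverse tolerance are then polynomial in $d$ and $L$.

# 4 Result for Calibration

Now let $y\in\{0,1\}$, and let $\mathcal L$ be the cross-entropy loss of a prediction $f$. Write $o=\langle e_1,h_L\rangle$. We consider two readouts:
$$\text{affine: }\ f=\frac{1+(1-\delta)o}{2},\quad\delta=e^{-1/\sqrt\lambda};\qquad\quad\text{logistic: }\ f=\frac1{1+e^{-\tau o}},\quad\tau=\sqrt{\log(1/\lambda)}.$$
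Both losses are admissible. The floor $\delta$ keeps the first one finite.

**Auditor classes.** The error of $f$ against an auditor $a$ is $|\mathbb E[(y-f)a]|$. Let $k\ge1$ and $B\ge1$.

- A *degree-$k$ auditor* is a product of $k$ affine functions $\beta_i+\langle w_i,s_L\rangle$ with $|\beta_i|,\|w_i\|\le1$. These include powers of the affine prediction $f$ times monomials in $\xi$, which are the tests of low-degree multicalibration [7].
- A *$(k,B)$-auditor* has the form $\psi(f,\langle w_1,s_L\rangle,\dots,\langle w_k,s_L\rangle)$. Here $\|w_i\|\le1$, and $\psi:\mathbb R^{k+1}\to[-1,1]$ is $B$-Lipschitz in each argument.

The second class contains the tests of smooth calibration [12]. It also contains every $[-1,1]$-valued ReLU network with $k$ neurons on inputs $(f,\xi)$, with $B$ determined by its weights.

## 4.1 Learning Process

We run SGD from $\theta^0$ for $N$ steps with step size $\alpha=N^{-2/3}$. Each step draws a fresh example from a fixed distribution and follows the negative gradient of $\mathcal L(h_L,y)+\frac\lambda2\|\theta-\theta^0\|^2$.

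## 4.2 Main Theorems

All three theorems use the parameters of Theorem 1 and hold on the same event of probability at least $1-1/m$.

**Theorem 2** (multicalibration). *For every distribution, every converged point satisfies the following.*

*(a) With the affine readout, the error against every degree-$k$ auditor is at most $C^k\sqrt\lambda$.*

*(b) The error against every $(k,B)$-auditor is at most $CBk^2/\log(1/\lambda)$ with the affine readout, and at most $CBk^2/\sqrt{\log(1/\lambda)}$ with the logistic readout.*

**Theorem 3** (SGD). *Suppose $F(\theta^0)\le3/4$, and let $p\in(0,1)$ and $N\ge(d\log m/p)^Ce^{CT}$. With probability at least $1-p$ over the examples, all but $pN$ of the iterates $\theta_0,\dots,\theta_{N-1}$ are converged.*

The condition on $F(\theta^0)$ holds if the input is padded with a zero first coordinate, since then $F(\theta^0)=\log2$.

**Theorem 4** (tightness). *With the affine readout, there is a distribution on two inputs, depending on $\theta^0$, for which every global minimizer of $F$ is converged and satisfies*
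$$\max\big\{|\mathbb E[y-f]|,\ |\mathbb E[(y-f)f]|\big\}\ge c\sqrt\lambda .$$

**Example 4.1.** Fix $k$ and a target error $\varepsilon$, and take $\lambda=\Theta(\varepsilon^2)$. Then SGD achieves degree-$k$ multicalibration error $\varepsilon$ on every distribution at depth $O(\varepsilon^{-8})$. The width and the number of samples are $\mathrm{poly}(d)\,e^{O(1/\varepsilon)}$.

*Remark.* The network cannot meet these guarantees by ignoring useful inputs. For every degree-$k$ auditor $a$, Theorem 2(a) gives
$$\mathbb E(y-a)^2-\mathbb E(y-f)^2=\mathbb E(f-a)^2+2\,\mathbb E[(y-f)(f-a)]\ge-C^k\sqrt\lambda .$$

# 5 Conclusion and Discussion

For the residual networks studied here, calibration is a consequence of first-order stationarity. The post-processing optimality proposed in [3] can be derived rather than assumed, and multicalibration does not require the global minimization used in [2].

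The results have several limits.

- The width and running time are exponential in $\lambda^{-1/2}$ in the worst case, and the rate for general Lipschitz auditors is only logarithmic in $1/\lambda$.
- Our auditors have bounded Lipschitz constants, which those of [2] need not have.
- The readout is fixed, and weight decay is centered at the initialization. This is ordinary weight decay for $A_\ell$, but not for $W_\ell$ and $b_\ell$.
- Calibration holds on the distribution being optimized. That is the population for single-pass SGD. For many passes over a finite sample it is the training set, so there is no conflict with the overconfidence of overfitted networks [8].

We leave open whether polynomial width and time suffice without a bound on the back-propagated gradients.

# 6 Main Lemmas

Let $S=\lceil4\log(1/\eta)\rceil$, and let $\mathcal B=\{\theta:\|\theta-\theta^0\|\le2/\sqrt\lambda\}$. Every point with $F\le1$ lies in the interior of $\mathcal B$.

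We choose $C_*$ first and $L_0$ afterwards. The assumptions then give
$$\lambda L\ge L^{3/4},\qquad S=O(L^{1/8}),\qquad \max\{S,1/\lambda\}\le L\le e^T.\tag{6.1}$$
We write $O^*(\eta)$ for a quantity of norm at most $e^{CT}\eta$, where $C$ does not depend on $C_*$.

## 6.1 Coupling with the Kernel

Let $\widehat K_\ell(s,s')=\langle\Phi_\ell(s),\Phi_\ell(s')\rangle$, and let $K_S$ be the sum (2.1) truncated at degree $S$.

**Lemma 6.1** (wide blocks). *With probability at least $1-1/m$, the following hold for all $\theta\in\mathcal B$, all $\ell$ and all $s,s'\in\Omega$.*

*(a) $\|W_\ell\|\le C\sqrt m$ and $\|\Phi_\ell(s)\|+\|\partial\Phi_\ell(s)\|\le C$. Each row of $W_\ell$ has norm at most $C\sqrt{d\log m}+2/\sqrt\lambda$.*

*(b) $\big\|J[\widehat K_\ell(\cdot,s')-K_S(\cdot,s')](s)\big\|\le2\eta$.*

This is the event in Theorem 1, and we assume it from now on.

Add a dummy block $v_{L+1}=0$. For $1\le\ell\le L+1$, let $q_\ell$ be the gradient of the loss on one example with respect to $z_\ell$. Thus $q_{L+1}=\Pi_{h_L}\nabla\mathcal L(h_L,y)$.

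**Lemma 6.2** (back-propagation). *For $\theta\in\mathcal B$, we have $\|J[v_\ell]\|\le1/4$ on $\Omega$ and $\|q_\ell\|\le e^{CT}$ for all $\ell$. For $\ell\le L$,*
$$\|z_\ell\|\,q_\ell=\big(I+J[v_{\ell+1}](s_\ell)\big)^\top q_{\ell+1}.\tag{6.2}$$

## 6.2 Gradient Fields

For $1\le\ell\le L+1$, define
$$M_{\ell,n}=\mathbb E\big[q_\ell\,(s_{\ell-1}^{\otimes n})^\top\big],\qquad \Gamma_\ell(U)=\mathbb E\langle q_\ell,U(s_{\ell-1})\rangle=\sum_n\langle M_{\ell,n},U_n\rangle .$$
Let $g_\ell$ be the field with coefficients $c_nM_{\ell,n}$ for $n\le S$, and let $\gamma_\ell=\|g_\ell\|_K$. Then $g_\ell(s)=\mathbb E[q_\ell K_S(s,s_{\ell-1})]$. Moreover, $\langle g_\ell,u\rangle_K=\Gamma_\ell(u)$ for every field $u$ of degree at most $S$.

Put $V_\ell=-g_\ell/(\lambda L)$ for $\ell\le L$, and $V_{L+1}=0$.

**Lemma 6.3** (stationarity). *At a converged point, $J[v_\ell-V_\ell]=O^*(\eta)$ uniformly on $\Omega$. Also,*
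$$\frac1L\sum_{\ell=1}^L\gamma_\ell^2=\lambda^2\|\theta-\theta^0\|^2+O^*(\eta)\le3\lambda,\qquad \mathsf{gap}(\theta)^2=\gamma_{L+1}^2+O^*(\eta).$$

The next lemma controls $\Gamma_\ell$ on series of any degree. The possibly exponential size of $q_\ell$ appears only in the negligible term.

**Lemma 6.4** (analytic test fields). *For $\theta\in\mathcal B$ and every field $U$,*
$$|\Gamma_\ell(U)|\le\big(C\sqrt S\,\gamma_\ell+O^*(\eta)\big)\|U\|_* .$$

## 6.3 Transport Through a Block

Given fields $V,V',u$ and a state $s=(h,\xi)$, define
$$\kappa(s)=\|h+V(s)\|,\qquad \hat s=\Big(\frac{h+V(s)}{\kappa(s)},\,\xi\Big),\qquad \mathcal Tu(s)=\kappa(s)\big(I+J[V'](\hat s)\big)^{-1}u(\hat s).$$
Suppose consecutive blocks compute $V$ and $V'$. By (6.2), perturbing the first by $\mathcal Tu$ has the same first-order effect on the loss as perturbing the second by $u$.

**Lemma 6.5** (transport). *Let $V,V',u$ have degree at most $S$, and let $\nu=\|V\|_*+\|V'\|_*$.*

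*(a) On $\Omega$, the function $J[V]u$ is represented by a series of $*$-norm at most $CS\|V\|_*\|u\|_*$.*

*(b) If $S\nu\le c$, there are series $R_1,R_2$ with $\|R_j\|_*\le C(S\nu)^j\|u\|_*$ such that, on $\Omega$,*
$$\mathcal Tu=u+R_1=u+\big(J[u]V-J[V']u\big)+R_2 .$$

## 6.4 Conservation

Let $\rho_\ell=S^{5/2}(\|V_\ell\|_K+\|V_{\ell+1}\|_K)$. At a converged point, Lemma 6.3 and (6.1) give
$$\sum_{\ell=1}^L\rho_\ell^2\le\frac{12S^5}{\lambda L}=O(L^{-1/8}).\tag{6.3}$$

**Lemma 6.6** (conservation). *At a converged point:*

*(a) $\|g_{\ell+1}-g_\ell\|_K\le C\rho_\ell\gamma_\ell+O^*(\eta)$ for $1\le\ell\le L$.*

*(b) $|\gamma_{\ell+1}^2-\gamma_\ell^2|\le C\rho_\ell^2\gamma_\ell^2+O^*(\eta)$ for $1\le\ell<L$.*

The sum $\sum_\ell\rho_\ell$ can be large, so part (a) allows the gradient field to change completely across the network. By part (b) and (6.3), its norm hardly changes.

# Appendix: Complete Proofs

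# A Technical Preliminaries

## A.1 Hermite Expansion

**Lemma A.1.** *The expansion (2.1) holds.*

*Proof.* The two pre-activations are standard Gaussians with correlation $\varrho=\frac12+\frac14\langle s,s'\rangle$. Mehler's formula gives $K=\sum_jd_j\varrho^j$, where $d_j=(\mathbb E\,\sigma^{(j)}(Z))^2/j!$ and $Z\sim\mathcal N(0,1)$. Directly, $d_0=1/(4\pi)$ and $d_1=1/4$.

Let $\phi$ be the standard Gaussian density, so that $\sigma''=\phi-\phi''$. The number $\mathbb E\,\phi^{(j)}(Z)$ is the $j$-th derivative at zero of the $\mathcal N(0,2)$ density. It vanishes for odd $j$, and equals $(-2)^{-j/2}(j-1)!!/\sqrt{4\pi}$ for even $j$. Hence $d_j=0$ for odd $j\ge3$. For even $j\ge2$,
$$d_j=\frac{2^{-j}}{4\pi}\Big(\frac{j+1}{j-1}\Big)^2\binom j{j/2}2^{-j}\in\Big[\frac{c\,2^{-j}}j,\ C\,2^{-j}\Big].$$

Expanding $\varrho^j$ gives $c_n=2^{-n}\sum_jd_j2^{-j}\binom jn$. The upper bound follows from $\sum_j\binom jn4^{-j}=\frac43\,3^{-n}$. For the lower bound, $c_0\ge d_0$, and for $n\ge1$,
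$$\sum_{j\ge2\text{ even}}\frac{4^{-j}}j\binom jn=\frac1n\sum_{j\ge2\text{ even}}\binom{j-1}{n-1}4^{-j}=\frac{3^{-n}+(-5)^{-n}}{2n}\ge\frac{3^{-n}}{5n}.\qquad\square$$

## A.2 Calculus of Series

We allow complex coefficients here, and $\langle\cdot,\cdot\rangle$ remains bilinear. Define
$$[X]=\sum_n6^{n/2}\|X_n\|\le\|X\|_* ,$$
with equality for scalar series. The identity map has $[s]=\sqrt6$ in every dimension, which is why our bounds do not depend on $d$.

**Fact A.2.** *Let $X,Y$ be series, $\psi$ a scalar series and $Q$ a matrix. The pointwise operations below are represented by series satisfying*
$$[X\otimes Y]\le[X][Y],\qquad \|\psi Y\|_*\le\|\psi\|_*\|Y\|_*,$$
$$\|QX\|_*\le\|Q\|_F[X],\qquad \|\langle X,Y\rangle\|_*\le[X]\,\|Y\|_* .$$

*Proof.* The degree-$n$ coefficient of $X\otimes Y$ is $\sum_{i+j=n}X_i\otimes Y_j$, and both matrix norms are multiplicative under Kronecker products. This proves the first two bounds. The third follows from $\|QX_n\|_F\le\|Q\|_F\|X_n\|$. For the fourth, the degree-$n$ coefficient is the sum over $i+j=n$ of the matrices $X_i^\top Y_j$ written as rows, and $\|X_i^\top Y_j\|_F\le\|X_i\|\|Y_j\|_F$. $\square$

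# B Proofs for Stationary Points

## B.1 Lemma 6.1: Wide Blocks

By Gaussian concentration, with probability at least $1-1/(2m)$, every block has $\|W_\ell^0\|+\|b_\ell^0\|\le C\sqrt m$, and every row of $W_\ell^0$ has norm at most $C\sqrt{d\log m}$. We have $|\sigma(t)|\le|t|$, and $\sigma',\sigma''$ are bounded. Part (a) follows.

For (b), first take $\theta=\theta^0$. Fix $s,s'$ and a unit vector $e\in\mathbb R^D$. Let $t_i,t_i'$ be the pre-activations of neuron $i$ at $s,s'$, and let $w_i$ be its weight vector. Then
$$J[\widehat K_\ell(\cdot,s')](s)e=\frac1m\sum_i\Big(\sigma'(t_i)\langle w_i,(\Pi_he,0)\rangle+\sigma(t_i)\langle h,e\rangle\Big)\sigma(t_i').$$
The summands are independent, with mean $J[K(\cdot,s')](s)e$. Each is a product of two $O(1)$-subgaussian variables.

On the event above, both the average and its mean are $\mathrm{poly}(m)$-Lipschitz in $(s,s',e)$. Apply Bernstein's inequality on a net of mesh $m^{-C}$ and size $m^{O(d)}$, for all $L\le m$ blocks. Except with further probability $1/(2m)$, the deviation is uniformly at most $C\sqrt{d\log m/m}$.

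Moving from $\theta^0$ to $\theta\in\mathcal B$ changes $\Phi_\ell$ and $\partial\Phi_\ell$ by at most
$$C\|\theta-\theta^0\|\,\frac{1+\max_i\|w_i^0\|}{\sqrt m}\le C\sqrt{\frac{d\log m}{\lambda m}} .$$
Since $J[\widehat K_\ell(\cdot,s')]=\Phi_\ell(s')^\top J[\Phi_\ell]$, this quantity changes by the same order. As $m\ge d^2\eta^{-10}$, the two errors total at most $\eta$. Finally, replacing $K$ by $K_S$ costs at most $\sum_{n>S}c_n(n+1)2^n\le\eta$. $\square$

## B.2 Lemma 6.2: Back-Propagation

Lemma 6.1(a) gives
$$\|J[v_\ell]\|\le\frac{C\|A_\ell\|_F}{\sqrt L}\le\frac C{\sqrt{\lambda L}}\le\frac14 .$$

The loss is invariant under positive rescaling of $z_{\ell+1}$. Hence $\langle q_{\ell+1},h_\ell\rangle=-\langle q_{\ell+1},v_{\ell+1}(s_\ell)\rangle$. For every $e\in\mathbb R^D$, the chain rule gives
$$\|z_\ell\|\langle q_\ell,e\rangle=\big\langle q_{\ell+1},(I+\partial v_{\ell+1}(s_\ell))\Pi_{h_\ell}e\big\rangle=\big\langle q_{\ell+1},e+J[v_{\ell+1}](s_\ell)e\big\rangle .$$
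This is (6.2).

Finally, $\|z_\ell\|\ge1-C\|A_\ell\|_F/\sqrt L$, and $\sum_\ell\|A_\ell\|_F/\sqrt L\le2/\sqrt\lambda$ by Cauchy–Schwarz. Iterating (6.2) gives $\|q_\ell\|\le e^{2T}e^{C/\sqrt\lambda}\le e^{CT}$. $\square$

## B.3 Lemmas 6.3 and 6.4: Gradient Fields

*Proof of Lemma 6.3.* Approximate stationarity in $A_\ell$ says, in Frobenius norm, that
$$A_\ell=-\frac1{\lambda\sqrt L}\,\mathbb E\big[q_\ell\Phi_\ell(s_{\ell-1})^\top\big]+O^*(\eta).\tag{B.1}$$
Multiply on the right by $J[\Phi_\ell](s)/\sqrt L$. Lemmas 6.1 and 6.2 then give $J[v_\ell]=J[V_\ell]+O^*(\eta)$.

Next take squared norms in (B.1). With tildes denoting an independent example,
$$\lambda^2L\|A_\ell\|_F^2=\mathbb E\big[\langle q_\ell,\tilde q_\ell\rangle\widehat K_\ell(s_{\ell-1},\tilde s_{\ell-1})\big]+O^*(\eta)=\gamma_\ell^2+O^*(\eta).$$

The gradient of the expected loss in $(W_\ell,b_\ell)$ has norm at most $Ce^{CT}\|A_\ell\|_F/\sqrt{mL}=O^*(\eta)$. By approximate stationarity, these weights are within $O^*(\eta)$ of their initial values. Summing over blocks proves the formula for $\sum_\ell\gamma_\ell^2$. The bound $3\lambda$ follows because $F\le1$ implies $\lambda^2\|\theta-\theta^0\|^2\le2\lambda$.

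By duality, $\mathsf{gap}^2=\sum_{n\ge0}c_n\|M_{L+1,n}\|_F^2$. Since
$$\|M_{\ell,n}\|_F\le e^{CT}2^{n/2},\tag{B.2}$$
the terms with $n>S$ contribute $O^*(\eta)$. $\square$

*Proof of Lemma 6.4.* We have $|\Gamma_\ell(U)|\le\|U\|_*\sup_n6^{-n/2}\|M_{\ell,n}\|_F$. For $n\le S$, the lower bound in (2.1) gives
$$6^{-n/2}\|M_{\ell,n}\|_F\le C\sqrt{S\,c_n}\,\|M_{\ell,n}\|_F\le C\sqrt S\,\gamma_\ell .$$
For $n>S$, (B.2) bounds the same quantity by $e^{CT}3^{-S/2}=O^*(\eta)$. $\square$

## B.4 Lemma 6.5: Transport

**Step 1: Substitution.** Let $X=(X_h,X_\xi)$ be a $\mathbb C^d$-valued series with $[X]\le\sqrt6\,(1+1/S)$, and let $U$ be a field of degree at most $S$. Fact A.2 gives
$$\|U(X)\|_*\le\sum_{n\le S}\|U_n\|_F[X]^n\le3\|U\|_* .\tag{B.3}$$
For a field $E$, put $Y=E-\langle X_h,E\rangle X_h$ and define
$$\mathcal J_{U,X}E=\sum_{n\le S}\sum_{i=1}^nU_n\big(X^{\otimes(i-1)}\otimes(Y,0)\otimes X^{\otimes(n-i)}\big)+\langle X_h,E\rangle\,U(X).$$
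Whenever $X(s)\in\Omega$, the value of this series at $s$ is $J[U](X(s))E(s)$. Since $[Y]\le C\|E\|_*$, Fact A.2 also gives
$$\|\mathcal J_{U,X}E\|_*\le CS\|U\|_*\|E\|_* .\tag{B.4}$$
Taking $X$ to be the identity proves (a).

**Step 2: A bounded analytic family.** We may assume $\nu>0$. Let $\zeta\in\mathbb C$ satisfy $|\zeta|\le c'/(S\nu)$, for a small absolute constant $c'$. The scalar series
$$\psi_\zeta=2\zeta\langle h,V\rangle+\zeta^2\langle V,V\rangle$$
has $*$-norm at most $C|\zeta|\nu$. Define $\kappa_\zeta^{\pm1}=(1+\psi_\zeta)^{\pm1/2}$ by the binomial series. Then $\|\kappa_\zeta^{\pm1}-1\|_*\le C|\zeta|\nu$. Consequently,
$$X_\zeta=\big(\kappa_\zeta^{-1}(h+\zeta V),\ \xi\big)\quad\text{satisfies}\quad[X_\zeta]\le\sqrt6+C|\zeta|\nu\le\sqrt6\,(1+1/S).$$

By (B.4), the operator $\zeta\mathcal J_{V',X_\zeta}$ has norm at most $1/2$. Therefore
$$G(\zeta)=\kappa_\zeta\sum_{j\ge0}\big(-\zeta\mathcal J_{V',X_\zeta}\big)^ju(X_\zeta)$$
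converges uniformly on the disc. It is an analytic function of $\zeta$ with values in the Banach space of fields under $\|\cdot\|_*$. By (B.3), $\|G(\zeta)\|_*\le C\|u\|_*$.

**Step 3: Taylor coefficients.** Write $G(\zeta)=\sum_jG_j\zeta^j$. Cauchy's estimate gives $\|G_j\|_*\le C(S\nu/c')^j\|u\|_*$. If $S\nu\le c'/2$, the series $R_1=\sum_{j\ge1}G_j$ and $R_2=\sum_{j\ge2}G_j$ satisfy the required bounds.

For real $\zeta$ and $s\in\Omega$, the value $G(\zeta)(s)$ is $\mathcal Tu(s)$ with $V,V'$ replaced by $\zeta V,\zeta V'$. Thus $G(1)$ represents $\mathcal Tu$, and $G_0=u$. At $\zeta=0$, the derivative of $\kappa_\zeta(s)$ is $\langle h,V\rangle$, and that of $X_\zeta(s)$ is $(\Pi_hV,0)$. Hence, on $\Omega$,
$$G_1=\langle h,V\rangle u+\partial u\,\Pi_hV-J[V']u=J[u]V-J[V']u.\qquad\square$$

## B.5 Lemma 6.6: Conservation

Fix $\ell\le L$. We drop the index $\ell$ from $g,\gamma,\rho,V,\Gamma$, and use a prime for the index $\ell+1$. By (2.2), $S\nu\le C\rho/S$. By (6.3), this is small enough for Lemma 6.5(b).

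Let $u$ have degree at most $S$. Equation (6.2) gives the exact identity
$$\langle g',u\rangle_K=\mathbb E\Big\langle q_\ell,\ \|z_\ell\|\big(I+J[v_{\ell+1}](s_\ell)\big)^{-1}u(s_\ell)\Big\rangle .$$
We now replace $v_\ell,v_{\ell+1}$ by $V,V'$. By Lemma 6.3, this changes $\|z_\ell\|$, $s_\ell$ and $J[v_{\ell+1}]$ by $O^*(\eta)$. The functions $u$ and $J[V']$ have Lipschitz constants at most $C\|u\|_*$ and $C\|V'\|_*$. The inverses have norm at most 2, and $\|q_\ell\|\le e^{CT}$. It follows that
$$\langle g'-g,u\rangle_K=\Gamma(\mathcal Tu-u)+O^*(\eta)\|u\|_K .\tag{B.5}$$

**Part (a).** By Lemma 6.4, Lemma 6.5(b) and (2.2),
$$|\Gamma(R_1)|\le\big(C\sqrt S\gamma+O^*(\eta)\big)\cdot\frac{C\rho}S\cdot\sqrt S\,\|u\|_K\le\big(C\rho\gamma+O^*(\eta)\big)\|u\|_K .$$
Insert this into (B.5) and take the supremum over $\|u\|_K\le1$.

**Part (b).** Take $u=g=-\lambda LV$. Since $u$ is a constant multiple of $V$, we have $J[u]V=J[V]u$. The first-order term in Lemma 6.5(b) therefore equals $J[V-V']g$.

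For $\ell<L$, we have $V-V'=(g'-g)/(\lambda L)$. Equation (B.5), Lemmas 6.4 and 6.5, and (2.2) give
$$\begin{aligned}|\langle g'-g,g\rangle_K|&\le C\sqrt S\,\gamma\Big(S\|V-V'\|_*+\frac{\rho^2}{S^2}\Big)\|g\|_*+O^*(\eta)\\&\le C\gamma^2\Big(\frac{S^{5/2}\|g'-g\|_K}{\lambda L}+\rho^2\Big)+O^*(\eta).\end{aligned}$$
By part (a) and $S^{5/2}\gamma/(\lambda L)\le\rho$, this is at most $C\rho^2\gamma^2+O^*(\eta)$. The claim now follows from part (a) and
$$\gamma'^2-\gamma^2=2\langle g'-g,g\rangle_K+\|g'-g\|_K^2 .\qquad\square$$

## B.6 Theorem 1: Stationary Points

Iterate Lemma 6.6(b) from $\ell$ to $L$, and use (6.3). For every $\ell\le L$,
$$\gamma_L^2=\big(1\pm O(L^{-1/8})\big)\gamma_\ell^2+O^*(\eta).$$
Averaging over $\ell$ and applying Lemma 6.3 gives
$$\gamma_L^2=\big(1\pm O(L^{-1/8})\big)\lambda^2\|\theta-\theta^0\|^2+O^*(\eta).$$
In particular $\gamma_L\le1$, so $\rho_L=S^{5/2}\gamma_L/(\lambda L)=O(L^{-1/8})$. Lemma 6.6(a) then gives
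$$\gamma_{L+1}=\big(1\pm O(L^{-1/8})\big)\gamma_L+O^*(\eta).$$

Combine this with $\mathsf{gap}^2=\gamma_{L+1}^2+O^*(\eta)$ and take square roots. The additive error is at most $e^{CT}\sqrt\eta$. For $C_*$ large enough, this is at most $e^{-T}\le1/L$.

The final bound follows from $\lambda\|\theta-\theta^0\|\le\sqrt{2\lambda}$ and $1/L\le L^{-7/8}\sqrt\lambda$. $\square$

# C Proofs for Calibration

## C.1 Theorem 2: Multicalibration

**Weighted residuals.** Differentiating the loss gives $\langle q_{L+1},e_1\rangle=2(f-y)\omega$ for the affine readout and $\tau(f-y)\omega$ for the logistic readout, where respectively
$$\omega=\frac{(1-\delta)(1-o^2)}{1-(1-\delta)^2o^2}\qquad\text{and}\qquad\omega=1-o^2 .$$
In both cases $0\le\omega\le1$. Let $P$ be a scalar series of degree at most $n$. Theorem 1, applied to the field $Pe_1$, and (2.2) give
$$\big|\mathbb E[(y-f)\,\omega\,P(s_L)]\big|\le C\sqrt{(n+1)\lambda}\,\|P\|_* .\tag{C.1}$$

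**Removing the weight: affine readout.** Since $1-(1-\delta)^2o^2=4f(1-f)$,
$$1-\omega\le\delta+\frac{2\delta}{4f(1-f)}\le\frac\delta{f(1-f)}.$$
Let $r$ be the probability that $f$ assigns to the observed label. Then $|y-f|=1-r$ and $f(1-f)=r(1-r)$. Hence $|y-f|(1-\omega)\le\min\{1,\delta/r\}$. As $\mathbb E\log(1/r)\le F\le1$, Markov's inequality gives
$$\mathbb E\big[|y-f|(1-\omega)\big]\le\sqrt\delta+\Pr[r<\sqrt\delta]\le4\sqrt\lambda .\tag{C.2}$$

**Removing the weight: logistic readout.** Let $\chi=1/\max\{1-o^2,3/4\}$. Then $\omega\chi\in[0,1]$, and $\omega\chi=1$ when $|o|\le1/2$. When $|o|>1/2$, either $|y-f|\le e^{-\tau/2}$ or the loss exceeds $\tau/2$. The latter has probability at most $2/\tau$. Therefore
$$\mathbb E\big[|y-f|(1-\omega\chi)\big]\le4/\tau .\tag{C.3}$$

**Part (a).** A degree-$k$ auditor has $*$-norm at most $(1+\sqrt6)^k$, which also bounds its values. Combine (C.1) and (C.2).

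**Part (b).** We use Jackson's theorem in the following form. For each $n\ge1$, there is a linear operator from $C[-2,2]$ to polynomials of degree at most $n$ that does not increase the sup norm and approximates every $B$-Lipschitz function within $CB/n$.

For the affine readout, regard $a$ as a function of the $k+1$ linear forms $o,\langle w_1,s_L\rangle,\dots,\langle w_k,s_L\rangle$. Apply the operator in each variable. This gives a polynomial $P$ of degree at most $n$ in each variable, bounded by 1 on $[-2,2]^{k+1}$, with $|P-a|\le CkB/n$.

The coefficients of $P$ in the product Chebyshev basis are at most $2^{k+1}$ in absolute value. The monomial coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. Hence $\|P\|_*\le C^{kn}$ as a series in $s$. By (C.1) and (C.2),
$$|\mathbb E[(y-f)a]|\le C^{kn}\sqrt\lambda+CkB/n .$$
Take $n=\lfloor c\log(1/\lambda)/k\rfloor$, with $c$ small enough that the first term is at most $\lambda^{1/4}$. This gives the claimed bound. If $n=0$, the claimed bound exceeds 1 and is trivial.

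For the logistic readout, apply the same argument to $\chi a$. This function is bounded by $4/3$ and is $C\tau B$-Lipschitz in each linear form. Using (C.3), the error is at most $4/\tau+C\tau Bk^2/\log(1/\lambda)$. Substituting $\tau=\sqrt{\log(1/\lambda)}$ finishes the proof. $\square$

## C.2 Theorem 3: SGD

We follow the usual analysis of nonconvex SGD [6], with a stopping time that keeps the iterates in $\mathcal B$.

**Smoothness.** For $\theta\in\mathcal B$, consider block $\ell$ as a map from its weights and $h_{\ell-1}$ to $h_\ell$. Lemma 6.1(a) gives the following bounds on its derivatives.

- The derivative in $h_{\ell-1}$ has norm at most $\mu_\ell=1+C\|A_\ell\|_F/\sqrt L$.
- The derivative in the weights has norm at most $C$.
- The second derivative has norm at most $Q=C(\sqrt{d\log m}+\lambda^{-1/2})$.

Let $\Delta_\ell$ and $\Delta_\ell'$ be the norms of the first and second derivatives of $h_\ell$ in $\theta$. The chain rule gives
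$$\Delta_\ell\le\mu_\ell\Delta_{\ell-1}+C,\qquad \Delta_\ell'\le\mu_\ell\Delta_{\ell-1}'+Q(1+\Delta_{\ell-1})^2 .$$
Since $\prod_\ell\mu_\ell\le e^{C/\sqrt\lambda}$, the objective on each example has gradient and Hessian bounded on $\mathcal B$ by $\beta=e^{CT}\sqrt{d\log m}$.

**Descent.** Stop the process at the first iterate with $F>1$. Before that time, $\|\theta_t-\theta^0\|\le\sqrt{2/\lambda}$, and the next step has length at most $\alpha\beta\le1$. The whole step therefore lies in $\mathcal B$, and
$$F(\theta_{t+1})\le F(\theta_t)-\alpha\|\nabla F(\theta_t)\|^2+\alpha Z_t+\alpha^2\beta^3/2 .$$
Here the $Z_t$ are martingale differences with $|Z_t|\le2\beta^2$. Set them to zero after stopping.

By the $L^2$ maximal inequality for martingales, all partial sums of $\alpha Z_t$ have absolute value at most $1/10$, except with probability $400\beta^4N^{-1/3}\le p$. Also, $N\alpha^2\beta^3/2\le1/10$. On this event $F$ never exceeds $3/4+1/5<1$, so the process never stops.

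Summing the descent inequality and using $F\ge0$ gives $\alpha\sum_{t<N}\|\nabla F(\theta_t)\|^2\le1$. Thus at most $N^{2/3}/\eta^2\le pN$ iterates have gradient norm above $\eta$. $\square$

## C.3 Theorem 4: Tightness

Fix $\xi$. For $t\in[0,1]$, let the input be $h_0=(\pm t,\sqrt{1-t^2},0,\dots,0)$ with a uniform sign. Let the conditional probabilities of $y=1$ be $\pi_+=3/4$ and $\pi_-=1/4$.

Let $F^*(t)$ be the minimum of $F$ over $\mathcal B$. It is continuous in $t$. At $t=0$ the two inputs coincide, so $F^*(0)\ge\log2>0.69$. At $t=1/(2(1-\delta))$, the initial network predicts $\pi_\pm$ exactly. There $F^*$ equals the binary entropy $H$ of $1/4$, and $H<0.57$.

Choose $t$ with $F^*(t)=0.63$. The penalty is at least 2 outside the interior of $\mathcal B$. Hence every global minimizer $\theta$ lies in that interior, is stationary, and is converged.

Let $f_\pm$ be its two predictions. Its expected loss is at most $0.63$, so $f_\pm\in[c,1-c]$. Equal predictions have loss at least $\log2$, so compactness also gives $|f_+-f_-|\ge c$.

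Let $\varepsilon$ be the maximum in the statement of the theorem. We have
$$\mathbb E[y-f]=\frac12\sum_\pm(\pi_\pm-f_\pm),\qquad \mathbb E[(y-f)f]=\frac12\sum_\pm(\pi_\pm-f_\pm)f_\pm .$$
Solving this linear system gives $|\pi_\pm-f_\pm|\le C\varepsilon$. This has two consequences.

- The conditional mean of $q_{L+1}$ on each input has norm at most $C\varepsilon$. Hence $\mathsf{gap}(\theta)\le C\varepsilon$.
- The expected loss is at most $H+C\varepsilon$. Hence $\frac\lambda2\|\theta-\theta^0\|^2\ge0.06-C\varepsilon$.

If $C\varepsilon\ge0.03$, we are done. Otherwise $\lambda\|\theta-\theta^0\|\ge\sqrt{0.06\lambda}$, and Theorem 1 gives
$$C\varepsilon\ge\mathsf{gap}(\theta)\ge\tfrac12\sqrt{0.06\lambda}-1/L\ge c\sqrt\lambda .\qquad\square$$
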